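\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage[T1]{fontenc}

\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\y}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{\text{dist}}{\longrightarrow}}

\title{\LARGE \bf
Asymptotic Normality of the Particle Filter:\\ A Short Proof by Coupling
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

A particle filter that resamples at every step has an asymptotically normal error about the conditional mean. We give a short proof of this fact for vector states, assuming only that the asymptotic covariance is finite. The uniform random numbers that drive the filter are used a second time to produce exactly independent paths. One elementary lemma allows the particles to be replaced by these paths, after which the classical limit theorems for i.i.d.\ variables apply. Two examples show that the statement given by Liu, Wei, and Spall needs a centering, which we include.

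\end{abstract}

\section{INTRODUCTION}

The purpose of this paper is to simplify the proof of the central limit theorem (CLT) for the particle filter (PF), in the multivariate form studied by Liu, Wei, and Spall \cite{LWS}. We reduce it to the CLT for independent and identically distributed (i.i.d.) vectors.

The PF \cite{GSS} estimates a hidden state $\x_T$ from measurements $\z_{1:T}$ by a weighted average $\hat{\x}_T$ of $m$ simulated particles. The part of its error that is due to simulation is
\begin{equation}\label{err}
\hat{\x}_T-E[\x_T|\z_{1:T}].
\end{equation}
Resampling makes the particles dependent, and this is the obstacle to finding the limiting distribution of \eqref{err}.

Several proofs are available. Ref.~\cite{DG} obtained a CLT for the basic filter, and \cite[Ch.~9]{DM} treats bounded weights and test functions through martingale arrays. Ref.~\cite{Chopin} gave a shorter inductive proof, with a conditional CLT at each step, under moments of order $2+\delta$. Ref.~\cite{Kunsch} also argues by induction and reaches unbounded test functions by truncation. Second moments suffice in \cite{DoucM}, which first develops limit theorems for dependent triangular arrays. The result closest to ours is that of Chan and Lai \cite[Thm.~1, Cor.~1]{CL}, who assume only a finite asymptotic variance. Their theorem is scalar, and the vector form follows from it by the Cram\'er--Wold device. Ref.~\cite{LWS} instead carries their argument over to vectors. At this level of generality the existing proofs have three stages: a law of large numbers for arrays, proved by truncation; a conditional CLT for arrays, with its Lindeberg condition; and an induction on characteristic functions that removes the conditioning.

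In this paper, one coupling replaces all three stages. We pair each particle with an exact draw from its limiting distribution, made from the same uniform random number. The exact draws are independent across both particles and time. Lemma~1 shows that the two members of a pair are close. Its first-moment case transfers the ordinary law of large numbers to the PF, and its second-moment case transfers the ordinary CLT. No limit theorem for arrays or martingales is used, and no characteristic function appears.

The idea is adapted from the Mallows-distance \cite{Mallows} proof of Bickel and Freedman \cite{BF} for the bootstrap of a sample mean. Comparison with independent copies is also standard for mean-field systems \cite{Sznitman}, and \cite{MMS} uses it to obtain finite-sample bounds for sequential samplers with mixing kernels. Ref.~\cite{GC} maps particles to the line and inverts a distribution function, and \cite{BJST} couples two filters by inversion. The telescoping identity \eqref{tele} below is the usual one \cite{DM}. We have not seen these ideas combined to prove the CLT for the PF.

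Section~II describes the model and the filter. Section~III states and proves the theorem, Section~IV works out two examples, and Section~V concludes.

\section{Problem Statement and Particle Filter}

\subsection{State-Space Model}

Let the states $\x_k\in\mathbb{R}^n$ and the measurements $\z_k$ form a hidden Markov process,
\[
\x_k\sim p_k(\cdot|\x_{k-1}),\qquad \z_k\sim p_k(\cdot|\x_k),
\]
where $p_1(\cdot|\x_0)$ stands for the initial density. State densities are taken with respect to a $\sigma$-finite measure $\nu$. The terminal time $T$ and the data $\z_{1:T}$ are fixed, with $0<p(\z_{1:k})<\infty$ for $k\le T$ so that the posteriors are defined. We wish to estimate
\[
\bu_0=E[\bpsi(\x_{1:T})|\z_{1:T}],
\]
where $\bpsi$ is a vector function that is integrable under the posterior. The filtering problem \eqref{err} is the case $\bpsi=\x_T$.

\subsection{Particle Filter}

Let $q_k(\x_k|\x_{1:k-1})$ be a proposal density, positive wherever the numerator below is positive. The weight at time $k$ is
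\[
\alpha_k(\x_{1:k})=\frac{p_k(\x_k|\x_{k-1})\,p_k(\z_k|\x_k)}{q_k(\x_k|\x_{1:k-1})\,p(\z_k|\z_{1:k-1})},
\]
with $0/0=0$. The constant $p(\z_k|\z_{1:k-1})$ cancels in the algorithm and is included only to shorten the formulas.

The filter starts from $m$ independent draws $\tilde{\x}^i_1$ from $q_1$. Given the paths $\tilde{\x}^1_{1:k},\dots,\tilde{\x}^m_{1:k}$, each new path $\tilde{\x}^i_{1:k+1}$ is formed independently. It selects an old path with probability proportional to $\alpha_k$ (multinomial resampling) and extends that path by a draw from $q_{k+1}$. The estimate is
\[
\hat{\bpsi}=\frac{1}{m\bar{\alpha}_T}\sum_{i=1}^m(\alpha_T\bpsi)(\tilde{\x}^i_{1:T}),
\quad
\bar{\alpha}_k=\frac1m\sum_{i=1}^m\alpha_k(\tilde{\x}^i_{1:k}).
\]

\subsection{Notation}

Let $E_q$ be expectation for a single path drawn from $q_1,\dots,q_T$. Put
\[
L_k=\alpha_1\cdots\alpha_k,\quad Z_k=\bar{\alpha}_1\cdots\bar{\alpha}_k,\quad L_0=Z_0=1.
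\]
By Bayes' rule, $E_q[L_k]=1$ and $E_q[\bpsi L_T]=\bu_0$. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\bm{a}^{\otimes2}=\bm{a}\bm{a}^{\top}$. All limits are as $m\to\infty$.

We use three probability measures on paths of length $k$:
\begin{itemize}
\item $\hat{\eta}_k$, the empirical distribution of the $\tilde{\x}^i_{1:k}$;
\item $\pi_k$, the random distribution from which the $\tilde{\x}^i_{1:k}$ are drawn, i.i.d.\ given the earlier generations;
\item $\eta_k$, the nonrandom distribution $\eta_k(\varphi)=E_q[L_{k-1}\varphi]$.
\end{itemize}
Define
\[
Q_k\varphi(\x_{1:k})=\alpha_k(\x_{1:k})\!\int\!\varphi(\x_{1:k},\x)\,q_{k+1}(\x|\x_{1:k})\,d\nu(\x).
\]
The definitions give $\pi_1=\eta_1$, $\eta_k(\alpha_k)=1$, and, for $\varphi\ge0$,
\begin{equation}\label{rec}
\eta_{k+1}(\varphi)=\eta_k(Q_k\varphi),\quad
\bar{\alpha}_k\pi_{k+1}(\varphi)=\hat{\eta}_k(Q_k\varphi).
\end{equation}
Weights may vanish. If $\bar{\alpha}_k=0$, we set $\pi_{k+1}=\eta_{k+1}$ (or $\hat{\bpsi}=\bm{0}$ if $k=T$), and \eqref{rec} remains true. Lemma~2 shows that this event has probability tending to zero, so any other convention gives the same limits.

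If $\eta_k(|\varphi|)<\infty$, then $\pi_k(|\varphi|)$ and $\hat{\eta}_k(|\varphi|)$ are almost surely finite. This follows by induction from \eqref{rec}, since the first is the conditional mean of the second. Hence \eqref{rec} holds almost surely for all $\varphi\in\cL^1(\eta_{k+1})$, where we set $Q_k\varphi=0$ at points where its integral diverges.

\section{Mathematical Analysis}

We state the theorem, rewrite the estimator, and derive the limit from two lemmas. The lemmas are proved in full in the appendix.

\subsection{Theorem Statement}

For $1\le k\le T$, let $\bu_k=E_q[\bpsi L_T|\x_{1:k}]$. Let $g^*_k=1/L_k$ where $L_k>0$, and $g_k^*=0$ elsewhere. Following \cite{CL,LWS}, define $\bSig(\bpsi)=\sum_{j=1}^{2T-1}\bSig_j(\bpsi)$, where
\begin{equation}\label{sig}
\left\{
\begin{array}{l}
\bSig_{2k-1}(\bpsi)=E_q[(\bu_k^{\otimes2}-\bu_{k-1}^{\otimes2})\,g^*_{k-1}],\\[3pt]
\bSig_{2k}(\bpsi)=E_q[(\bu_kg^*_k-\bu_0)^{\otimes2}L_k].
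\end{array}
\right.
\end{equation}
Those papers also use the auxiliary estimator $\hat{\bpsi}{}^*=Z_T\hat{\bpsi}$.

\medskip
\noindent\textbf{Theorem:} Consider the PF of Section~II.

(i) If every $\bSig_j(\bpsi)$ has finite entries, then
\[
\sqrt{m}\,(\hat{\bpsi}{}^*-\bu_0)\dto N(\bm{0},\bSig(\bpsi)).
\]

(ii) If every $\bSig_j(\bpsi-\bu_0)$ has finite entries, then
\[
\sqrt{m}\,(\hat{\bpsi}-\bu_0)\dto N(\bm{0},\bSig(\bpsi-\bu_0)).
\]

With $\bpsi=\x_T$, part (ii) is the main theorem of \cite{LWS}, whose condition $\det(\bSig_j)<\infty$ we read as finiteness of the entries. There is one correction. That paper prints the uncentered matrices $\bSig_j(\x_T)$, which belong to $\hat{\x}^*_T$ as in part (i). For $\hat{\x}_T$ they must be computed from $\x_T-\bu_0$, as in \cite[Eq.~(2.7)]{CL}. The two statements coincide when $\bu_0=\bm{0}$, and Section~IV shows that the uncentered one is false in general.

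\subsection{Estimator}

Put $\bphi_T=\alpha_T\bpsi$ and $\bphi_k=Q_k\bphi_{k+1}$ for $k<T$. Then $\bu_k=L_{k-1}\bphi_k$ and $\eta_k(\bphi_k)=\bu_0$. By \eqref{rec},
\[
Z_k\pi_{k+1}(\bphi_{k+1})=Z_{k-1}\hat{\eta}_k(\bphi_k).
\]
Since $\hat{\bpsi}{}^*=Z_{T-1}\hat{\eta}_T(\bphi_T)$ and $\pi_1(\bphi_1)=\bu_0$, we obtain the telescoping sum
\begin{equation}\label{tele}
\hat{\bpsi}{}^*-\bu_0=\sum_{k=1}^TZ_{k-1}\,[\hat{\eta}_k(\bphi_k)-\pi_k(\bphi_k)].
\end{equation}

The matrices \eqref{sig} group in the same way. We have $E_q[\bu_k]=\bu_0$, and $\bu_k$ vanishes where $L_k$ does. Expanding the square therefore gives $\bSig_{2k}=E_q[\bu_k^{\otimes2}g_k^*]-\bu_0^{\otimes2}$, which also holds for $k=0$ if we set $\bSig_0=\bm{0}$. Thus, under the hypothesis of (i),
\begin{align*}
\bSig_{2k-2}+\bSig_{2k-1}&=E_q[\bu_k^{\otimes2}g^*_{k-1}]-\bu_0^{\otimes2}\\
&=\eta_k(\bphi_k^{\otimes2})-\bu_0^{\otimes2},
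\end{align*}
and so
\begin{equation}\label{cov}
\bphi_k\in\cL^2(\eta_k),\qquad \bSig(\bpsi)=\sum_{k=1}^T\mathrm{Cov}_{\eta_k}(\bphi_k).
\end{equation}

\subsection{Proof for Theorem}

The theorem concerns only the distribution of the particles, so we are free to generate them by inversion. There is a bijection from $\mathbb{R}^{nk}$ to $\mathbb{R}$ that is Borel in both directions \cite[Thm.~13.1.1]{Dudley}. We use it to label each path by a real number. Nothing is lost, because our functions of paths are only assumed measurable.

Let $F^m_k$ and $F_k$ be the resulting distribution functions of $\pi_k$ and $\eta_k$. Their quantile functions $G_k^m$ and $G_k$ on $(0,1)$ are characterized by
\begin{equation}\label{quant}
\begin{aligned}
G^m_k(s)\le t&\iff s\le F_k^m(t),\\
G_k(s)\le t&\iff s\le F_k(t).
\end{aligned}
\end{equation}
Take independent uniform variables $U^i_k$ on $(0,1)$ and set, for $k=1,\dots,T$ in turn,
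\begin{equation}\label{couple}
\tilde{\x}^i_{1:k}=G^m_k(U^i_k),\qquad \y^i_k=G_k(U^i_k).
\end{equation}
Let $\cF_k$ be generated by the $U^i_l$ with $l\le k$. Then $G_k^m$ is determined by $\cF_{k-1}$, and given $\cF_{k-1}$ the $\tilde{\x}^i_{1:k}$ are i.i.d.\ with distribution $\pi_k$. So they form the PF. On the other hand, $G_k$ is not random. Hence the $\y^i_k$ are independent over all $i$ and $k$, and $\y^i_k\sim\eta_k$.

For $r\in\{1,2\}$, we measure the gap within a pair by
\[
D_{k,r}(\varphi)=\|\varphi\circ G^m_k-\varphi\circ G_k\|_{\cL^r(0,1)},
\]
so that $D_{k,r}(\varphi)^r=E[\,|\varphi(\tilde{\x}^i_{1:k})-\varphi(\y^i_k)|^r\,|\,\cF_{k-1}]$.

\medskip
\textbf{Lemma 1:} Fix $k$, and suppose that $\pi_k(\varphi)\pto\eta_k(\varphi)$ for all $\varphi\in\cL^1(\eta_k)$. Then $D_{k,r}(\varphi)\pto0$ for $r\in\{1,2\}$ and all $\varphi\in\cL^r(\eta_k)$.

\medskip
\textbf{Lemma 2:} For all $k\le T$ and $\varphi\in\cL^1(\eta_k)$, both $\pi_k(\varphi)$ and $\hat{\eta}_k(\varphi)$ converge in probability to $\eta_k(\varphi)$. In particular, $\bar{\alpha}_k\pto1$ and $Z_k\pto1$.

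\medskip
We also use the following fact about variables $X_m\ge0$:
\begin{equation}\label{markov}
E[X_m|\cF_{k-1}]\pto0\quad\Longrightarrow\quad X_m\pto0.
\end{equation}
It holds because, by Markov's inequality, $P(X_m>\epsilon)$ is at most $E[\min\{1,E[X_m|\cF_{k-1}]/\epsilon\}]$.

\medskip
\subsubsection{Replacement by Independent Paths}

Assume the hypothesis of (i). Define
\begin{align*}
\bm{S}_k&=\frac{1}{\sqrt m}\sum_{i=1}^m[\bphi_k(\y^i_k)-\eta_k(\bphi_k)],\\
\bm{R}_k&=\sqrt m\,[\hat{\eta}_k(\bphi_k)-\pi_k(\bphi_k)]-\bm{S}_k.
\end{align*}
Given $\cF_{k-1}$, the differences $\bm{d}^i=\bphi_k(\tilde{\x}^i_{1:k})-\bphi_k(\y^i_k)$ are i.i.d., and
\[
\bm{R}_k=\frac1{\sqrt m}\sum_{i=1}^m\big(\bm{d}^i-E[\bm{d}^i|\cF_{k-1}]\big).
\]
Their conditional variances add, so
\[
E[\,|\bm{R}_k|^2|\cF_{k-1}]\le E[\,|\bm{d}^1|^2|\cF_{k-1}]=D_{k,2}(\bphi_k)^2.
\]
The right side tends to zero in probability, by \eqref{cov} and the two lemmas applied to each coordinate. By \eqref{markov}, $\bm{R}_k\pto\bm{0}$.

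\medskip
\subsubsection{Limiting Distribution}

The vectors $\bm{S}_1,\dots,\bm{S}_T$ are independent, and $\bm{S}_k\dto N(\bm{0},\mathrm{Cov}_{\eta_k}(\bphi_k))$ by the CLT for i.i.d.\ square-integrable vectors. Since $Z_{k-1}\pto1$, identity \eqref{tele} gives
\begin{align}
\sqrt m\,(\hat{\bpsi}{}^*-\bu_0)&=\sum_{k=1}^TZ_{k-1}(\bm{S}_k+\bm{R}_k)\notag\\
&=\sum_{k=1}^T\bm{S}_k+o_p(1).\label{iid}
\end{align}
Together with \eqref{cov}, this proves (i).

For (ii), apply (i) to $\bpsi-\bu_0$. This function has posterior mean $\bm{0}$, and its auxiliary estimator is $Z_T(\hat{\bpsi}-\bu_0)$. As $Z_T\pto1$, Slutsky's theorem completes the proof. \hfill$\blacksquare$

\section{Example Study}

The two examples below show that the centering in part (ii) is needed, first in the covariance and then in the hypothesis. They are computed exactly and play no role in the proof. In both, $T=1$, $\psi=x_1$ is scalar, $q_1$ is the prior, and $v_1\sim N(0,1)$ is independent of $x_1$.

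\subsection{Linear and Gaussian}

Let $x_1\sim N(c,1)$ and $z_1=x_1+v_1$, and suppose that $z_1=c$ is observed. Then $u_0=c$ and $L_1=\sqrt2\,e^{-(x_1-c)^2/2}$. Gaussian integration gives
\[
\Sigma(x_1-c)=\frac{2}{3\sqrt3},\quad
\Sigma(x_1)=\frac{2}{3\sqrt3}+c^2\Big(\frac{2}{\sqrt3}-1\Big).
\]
Changing $c$ only translates the particles, so the distribution of $\hat{x}_1-u_0$ does not depend on $c$. Its asymptotic variance is $2/(3\sqrt3)$ for every $c$, and this differs from $\Sigma(x_1)$ whenever $c\ne0$.

\subsection{Nonlinear and Non-Gaussian}

Let $x_1$ be uniform on $(0,1)$ and $z_1=x_1^{2/3}v_1$, and suppose that $z_1=0$ is observed. Then $L_1=x_1^{-2/3}/3$ and $u_0=1/4$. Since $x_1L_1$ is bounded, $\Sigma(x_1)$ is finite.

However, $\bar{\alpha}_1(\hat{x}_1-u_0)$ is the average of $m$ independent copies of $X=(x_1-1/4)L_1$. This variable has mean zero, is bounded above, and satisfies $P(X<-t)\sim(12t)^{-3/2}$ as $t\to\infty$. A sum of $m$ such variables, divided by $m^{2/3}$, converges to a nondegenerate stable law \cite[Sec.~XVII.5]{Feller}. The error is therefore of order $m^{-1/3}$, and $\sqrt m(\hat{x}_1-u_0)$ has no limiting distribution.

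\section{CONCLUSIONS AND DISCUSSION}

Asymptotic normality of the PF follows from the i.i.d.\ limit theorems once the particles are paired with exact draws as in \eqref{couple}. The argument allows unbounded or vanishing weights and singular covariance matrices. It also explains the form of the covariance: by \eqref{iid}, the error is to first order a sum of $T$ independent ordinary Monte Carlo errors, one for each time step.

We used that each generation is conditionally i.i.d., so residual and systematic resampling are not covered. The proof also gives no rate of convergence, which would require a quantitative form of Lemma~1.

\section*{Appendix}

\subsection{Proof of Lemma 1}

Write $D=D_{k,r}$. If $\chi$ is the indicator of $(-\infty,t]$, then by \eqref{quant} the functions $\chi\circ G_k^m$ and $\chi\circ G_k$ are the indicators of $\{s\le F_k^m(t)\}$ and $\{s\le F_k(t)\}$. Hence
\[
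D(\chi)^r=|F^m_k(t)-F_k(t)|=|\pi_k(\chi)-\eta_k(\chi)|\pto0.
\]
By the triangle inequality, $D(\chi)\pto0$ for every finite linear combination $\chi$ of such indicators.

These step functions are dense in $\cL^r(\eta_k)$, as they are for any finite Borel measure on the line. Given $\varphi\in\cL^r(\eta_k)$ and $\epsilon>0$, choose one with $\eta_k(|\varphi-\chi|^r)<\epsilon^r$. The maps $G_k^m$ and $G_k$ carry the uniform distribution to $\pi_k$ and $\eta_k$, so the triangle inequality gives
\[
D(\varphi)\le D(\chi)+\pi_k(|\varphi-\chi|^r)^{1/r}+\eta_k(|\varphi-\chi|^r)^{1/r}.
\]
By the hypothesis applied to $|\varphi-\chi|^r$, the right side converges in probability to a constant smaller than $2\epsilon$. Thus $P(D(\varphi)>2\epsilon)\to0$. \hfill$\blacksquare$

\subsection{Proof of Lemma 2}

The claim for $\pi_1$ holds because $\pi_1=\eta_1$. Suppose that it holds for $\pi_k$, and let $\varphi\in\cL^1(\eta_k)$. By Lemma~1,
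\[
E\bigg[\,\Big|\hat{\eta}_k(\varphi)-\frac1m\sum_{i=1}^m\varphi(\y^i_k)\Big|\ \bigg|\ \cF_{k-1}\bigg]\le D_{k,1}(\varphi)\pto0.
\]
By \eqref{markov} and the law of large numbers for the i.i.d.\ integrable variables $\varphi(\y_k^i)$, we get $\hat{\eta}_k(\varphi)\pto\eta_k(\varphi)$. Taking $\varphi=\alpha_k$ gives $\bar{\alpha}_k\pto1$.

Now let $k<T$ and $\varphi\in\cL^1(\eta_{k+1})$. By \eqref{rec}, $Q_k\varphi\in\cL^1(\eta_k)$ and
\[
\bar{\alpha}_k\pi_{k+1}(\varphi)=\hat{\eta}_k(Q_k\varphi)\pto\eta_k(Q_k\varphi)=\eta_{k+1}(\varphi).
\]
Since $\bar{\alpha}_k\pto1$, the claim holds for $\pi_{k+1}$. \hfill$\blacksquare$

\end{document}
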